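# Sharp coherence bounds for multifrequency chirp waveforms with few tones in compressed radar sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compressive radar can transmit a chirp modulated by $N_c$ tones, dechirp the echo, and observe $N$ delay bins through $M$ uniform samples. Sugavanam and Ertin showed that a random constant fraction of the $N$ available tones gives mutual coherence $O(\sqrt{\log N/M})$. We study how far this can be improved when $g=N/M\ge2$ is an integer. Our general lower bounds allow arbitrary tone amplitudes, and our constructions use a pulse length suggested by those authors.

The least number of tones giving coherence $\eta$ has order $\min\{\eta^{-2},\,g+\eta^{-1}\}$. This holds when $M\ge(\log N)^3$, $\eta$ exceeds a constant times $\sqrt{\log N/M}$, and $g$ is at most a fixed power of $1/\eta$. Random selection needs $\Omega(\eta^{-2})$ tones. For $g\le\sqrt M/42$, an explicit waveform with $O(\sqrt M)$ tones has coherence $O(1/\sqrt M)$ and spectral norm $O(\sqrt{N/M})$, and all three orders are optimal. For $6g\le N_c\le\sqrt M/7$ and $2\le K\le N_c$, the best restricted isometry constant of order $K$ is $\Theta(K/N_c)$.

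**Index Terms.** Compressive sensing, mutual coherence, restricted isometry, linear frequency modulation, Sidon set, radar.

## I. Introduction

Fine range resolution requires a wide bandwidth, and digitizing a wideband echo at the Nyquist rate is expensive. A stretch processor avoids part of this cost by mixing the echo of a linear frequency modulated (LFM) pulse with a reference chirp. The architecture of [2] lowers the sampling rate further. It transmits $N_c$ copies of a narrowband chirp at different center frequencies, called tones, and keeps the stretch processor and a uniform sampler. The number of tones measures the complexity of the transmitter.

Sugavanam and Ertin [1] analyzed the resulting $M\times N$ sensing matrix for random tones. Their guarantees rest on a coherence bound of order $\sqrt{\log N/M}$, proved with $N_c$ proportional to $N$. Their simulations use far fewer tones. This leaves open how many tones a given coherence requires, and whether the logarithms in their estimates are inherent in the architecture.

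We address these questions for an integer undersampling factor $g=N/M$. The answer changes at $N_c=g$, where the chirps can first cover the whole band. If they cover at most a fixed fraction of it, the coherence is at least of order $N_c^{-1/2}$. Once they cover it, careful placement gives coherence of order $1/N_c$, as long as $N_c$ is below a constant times $\sqrt M$. No waveform does better in order, and random selection misses this gain. For tones of equal magnitude we also identify the leading constant, which is one when $g\ge300$ divides $N_c$ and $N_c=o(\sqrt{M/\log N})$, with $M\ge(\log N)^3$.

### Notation and Preliminaries

We write $e(t)=\exp(j2\pi t)$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. The residue of $n$ in $\{0,\dots,q-1\}$ is $[n]_q$, and $|x|_M$ is the distance from $x$ to $M\mathbb Z$. The letter $C$ denotes absolute constants that may change between occurrences.

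Let $\mathbf U$ be the matrix $\mathbf A$ with its columns normalized. The mutual coherence and restricted isometry constants are
$$\mu=\max_{m\ne m'}|\mathbf U(m)^*\mathbf U(m')|,\qquad \delta_K=\max_{|\Gamma|\le K}\|\mathbf U_\Gamma^*\mathbf U_\Gamma-\mathbf I\|_{op}.$$
We set both to $1$ if a column vanishes. We have $\delta_2=\mu$ and $\delta_K\le(K-1)\mu$ for $K\ge2$. Normalization loses little: if a scalar multiple of $\mathbf A$ has restricted isometry constant $\delta\le1/2$, then $\delta_K\le4\delta$.

### A. Relation to other works

| Waveform | Tones | Coherence | Spectral norm |
|---|---|---|---|
| Random tones [1] | $\nu N$ | $O(\sqrt{\log N/M})$ | $O(\sqrt{g\log N})$ |
| Amplitudes $\pm N_c^{-1/2}$, Theorem 2 | $O(g+\sqrt{M/\log N})$ | $O(\sqrt{\log N/M})$ | not estimated |
| Explicit, Theorem 3 | $O(\sqrt M)$ | $O(1/\sqrt M)$ | $O(\sqrt g)$ |
| Every waveform | $N_c$ | $\Omega(1/N_c+1/\sqrt M)$ | $\ge\sqrt g$ |

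*Table I. Comparison for integer $2\le g\le\sqrt M/42$.*

The sequel [3] extends the sufficient conditions of [1] to multiple antennas. We know of no published converse for the number of tones in this architecture. The Welch bound [4] gives $\mu\ge1/\sqrt{2M}$ for every matrix with $N\ge2M$, regardless of $N_c$.

The closest lower bounds concern matrices with $s$ nonzero entries per column. *Nelson and Nguyễn* [6] prove $s=\Omega(1/\mu)$, with an additional logarithmic factor, when $N/M$ is large enough. *Chandar* [7] proves $s=\Omega(\min\{K,N/M\})$ for restricted isometries, and [6] strengthens this for large $N/M$. These results do not apply directly, because dechirped echoes leak across frequency bins. Our bound $N_c=\Omega(K)$ also holds at $N/M=2$. Its proof adapts the commutation idea used by *MacKay and Davey* [8] to find low-weight codewords.

Our constructions use the Sidon sets of *Erdős and Turán* [9]. Frequency plans with distinct differences go back to *Babcock* [10], and columns with small overlaps underlie Steiner frames [11]. Grating lobes of stepped chirps are studied in [12], and difference sets are used to select Fourier samples for radar in [13]. For $N_c<g$ we use the power sums of *Andersson* [14], which rest on an estimate of *Katz* [15]. The cubic phase in Theorem 3 follows *Alltop* [16], and leakage is controlled with a theorem of *Arkhipov and Oskolkov* [17].

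Section II describes the model and Section III states the results. Section IV gives examples, Section V contains the proofs, and Section VI concludes.

## II. Signal model and problem statement

### A. Multi-frequency chirp model

We use the model of [1] with $N=gM$, where $g,M\ge2$ are integers. The ratio $p$ of the pulse duration to the delay swath is an integer coprime to $M$. A *waveform* is a unit vector $\mathbf c\in\mathbb C^N$, and its *tones* are the indices $i$ with $c_i\ne0$. The response to delay bin $m$ is
$$\mathbf A(m)_k=\frac1{\sqrt M}\sum_{i=0}^{N-1}c_i\,e\Big(-\frac{im}N\Big)\,e\Big(\Big(\frac{ip}M-\frac mN\Big)k\Big),\qquad 0\le k<M. \tag{1}$$
Both $i$ and $m$ may be read modulo $N$. Our lower bounds hold for every such $p$. Our constructions take $p\equiv1\pmod M$, which includes the example $p=M+1$ of [1].

### B. Target model

Targets lie on the delay grid. The receiver observes $\mathbf{Ax}$ in additive noise, where $\mathbf x$ is $K$-sparse. The constants $\delta_K$ concern all such scenes. For support recovery we refer to the generic model of [1], in which the support and phases are uniformly random.

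### C. Problem statement

We seek the smallest $\mu$ and $\delta_K$ attainable with $N_c$ tones. Besides its role in recovery guarantees, $\mu$ is the peak sidelobe level of the normalized matched filter bank. For $p\equiv1\pmod M$, let $T(\eta)$ be the least number of tones of a waveform with $\mu\le\eta$.

## III. Recovery guarantees and their limits

**Theorem 1.** Every waveform with $N_c$ tones satisfies the following.

(a) For every $K\ge1$,
$$\delta_{2K}\ge\frac1{3\lceil N_c/K\rceil}.$$
In particular, $\mu\ge1/(3N_c)$.

(b) If $N_c\le(1-\epsilon)g$ with $\epsilon>0$, then $\mu\ge(\epsilon/2)^{3/2}N_c^{-1/2}$.

(c) If the tones have equal magnitude and $N_c\ge g\ge300$, then $\mu\ge1/N_c$.

The next result uses the same amplitude alphabet as the analysis in [1].

**Theorem 2.** Let $p\equiv1\pmod M$, $M\ge(\log N)^3$ and $2\le N_c\le M/4$. In each case below there is a waveform with $N_c$ tones of amplitudes $\pm N_c^{-1/2}$, unit-norm columns, and the stated coherence.

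(a) If $g$ divides $N_c$,
$$\mu\le\frac1{N_c}+C\sqrt{\frac{\log N}M}.$$

(b) If $N_c$ is prime,
$$\mu\le\frac C{\sqrt{N_c}}\Big(1+\frac{\log g}{\log N_c}\Big)+C\sqrt{\frac{\log N}M}.$$

Unequal amplitudes allow us to remove the logarithm and control the spectral norm as well.

**Theorem 3.** Let $p\equiv1\pmod M$, and let $R\le\sqrt M/42$ be a positive multiple of $g$. The explicit waveform (11) has fewer than $6R$ tones and unit-norm columns, and it satisfies
$$\mu\le C/R,\qquad\|\mathbf A\|_{op}\le C\sqrt{N/M}.$$

**Corollary 1.** Let $p\equiv1\pmod M$.

(a) For each $\kappa\ge1$ there is a constant $C_\kappa$ such that, if $M\ge(\log N)^3$, $C_\kappa\sqrt{\log N/M}\le\eta\le1/2$ and $g\le\eta^{-\kappa}$, then
$$\tfrac1{64}\min\{\eta^{-2},g+\eta^{-1}\}\le T(\eta)\le C_\kappa\min\{\eta^{-2},g+\eta^{-1}\}.$$

(b) If $g\le\sqrt M/42$ and $C/\sqrt M\le\eta\le g^{-1/2}$, then $T(\eta)=\Theta(g+\eta^{-1})$.

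(c) If $6g\le N_c\le\sqrt M/7$ and $2\le K\le N_c$, the infimum of $\delta_K$ over waveforms with at most $N_c$ tones is $\Theta(K/N_c)$.

**Proposition 1.** Select each tone independently with probability $N_c/N\le1/2$, as in [1]. Give the selected tones equal magnitudes and any phases. Then, for every $\epsilon>0$,
$$P\big(\mu\le\epsilon N_c^{-1/2}\big)\le C\big(\epsilon+N_c^{-1/2}\big).$$

### Discussion

The support recovery guarantee of [1] applies the theorem of Candès and Plan [5] in the complex form [1, Lemma 5]. Its hypotheses on a matrix with unit-norm columns are
$$\mu\le\frac{\alpha_0}{\log N},\qquad K\le\frac{\alpha_1N}{\|\mathbf A\|_{op}^2\log N}.$$
When $R\ge C\log N$, the waveform of Theorem 3 meets them for $K$ up to a constant times $M/\log N$. Thus, in the range of Theorem 3, a deterministic waveform with $O(g+\log N)$ tones removes the extra factor $\log(N+M)$ noted in [1].

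For uniform recovery, Theorem 3 gives $\delta_K\le\delta$ with $O(g+K/\delta)$ tones when $M\ge C(g+K/\delta)^2$. Conversely, Theorem 1(a) requires $\Omega(K/\delta)$ tones for $K\ge2$ and $\delta<1/3$, however many samples are taken. The quadratic dependence of $M$ on $K$ in [1, Theorem 2] is therefore unavoidable for waveforms with $O(\sqrt M)$ tones.

These converses concern coherence and restricted isometry. They do not exclude recovery of typical scenes with fewer tones.

## IV. Examples

The examples are consequences of the bounds and involve no simulation.

Let $N$ be at most a fixed power of $M$, and let $\eta$ be a large constant times $\sqrt{\log N/M}$, the level obtained in [1]. For large $M$, Corollary 1 gives three regimes.

| Undersampling factor | Order of $T(\eta)$ |
|---|---|
| $g\le\sqrt{M/\log N}$ | $\sqrt{M/\log N}$ |
| $\sqrt{M/\log N}\le g\le M/\log N$ | $g$ |
| $g\ge M/\log N$ | $M/\log N$ |

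Random selection needs $\Omega(M/\log N)$ tones to reach this level with probability $1/2$. It is therefore quadratically suboptimal in the first regime.

For a concrete design, take $g=N_c=10$, $M=10^5$ and the tones $Mr+37y_r$, where
$$(y_0,\dots,y_9)=(0,23,48,75,93,113,135,159,185,202).$$
Bound (10) gives $\mu<0.131$ for equal magnitudes and any phases. For ten random tones, (3) shows that the root mean square of $\mu$ exceeds $0.31$.

## V. Proofs

Write $L=N_c$. Define
$$\boldsymbol\phi_x=M^{-1/2}\big(e(kx/M)\big)_{0\le k<M},\qquad D(x)=\frac1M\sum_{k=0}^{M-1}e(kx/M).$$
Then $\boldsymbol\phi_x^*\boldsymbol\phi_y=D(y-x)$. Lemma 1 in the Appendix collects the properties of $D$ that we use. From (1),
$$\begin{aligned}\mathbf A(m)^*\mathbf A(m+d)&=\sum_{i,i'}\bar c_ic_{i'}\,e\Big(\frac{im-i'(m+d)}N\Big)D\big(p(i'-i)-d/g\big)\\&=\sum_{n\in\mathbb Z_N}F_n(d)\,e(-nm/N),\end{aligned}\tag{2}$$
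where
$$F_n(d)=D(pn-d/g)\sum_i\bar c_{i-n}c_i\,e(-id/N).$$
The average of $\|\mathbf A(m)\|_2^2$ over $m$ is $F_0(0)=1$. Fourier inversion in $m$ and the Cauchy–Schwarz inequality therefore give
$$|F_n(d)|\le\mu\qquad(d\not\equiv0\bmod N).\tag{3}$$

### Proof of Theorem 1

We may assume that no column vanishes. For $f\in\mathbb Z_M$ put
$$z_m(f)=\sum_{i\equiv f\ (M)}c_i\,e(-im/N),\qquad v_m=z_m/\|z_m\|_2.$$
The vectors $\boldsymbol\phi_{pf-m/g}$, $f\in\mathbb Z_M$, are orthonormal. Hence $\|\mathbf A(m)\|_2=\|z_m\|_2$, and
$$\mathbf U(m)=\sum_fv_m(f)\boldsymbol\phi_{pf-m/g},\qquad v_{m+ga}(f)=e(-fa/M)v_m(f).\tag{4}$$
All the $v_m$ are supported on one set of at most $L$ residues.

*(a)* We build two scenes, each from the response to the other's delay bin. Their possibly nonzero entries are
$$x(m-gpf)=v_{m+1}(f),\qquad x'(m+1-gpf)=v_m(f),\qquad f\in\mathbb Z_M.$$
These are $L$-sparse unit vectors, and their supports are disjoint because $g\ge2$. By (4),
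$$\mathbf{Ux}=\sum_{n\in\mathbb Z_M}Y(n)\boldsymbol\phi_{pn-m/g},\qquad\mathbf{Ux}'=\sum_{n\in\mathbb Z_M}Y(n)\boldsymbol\phi_{pn-(m+1)/g},$$
with the same coefficients
$$Y(n)=\sum_{f+f'=n}e(pff'/M)\,v_m(f)v_{m+1}(f').$$

Replacing $m$ by $m+ga$ multiplies $Y(n)$ by $e(-na/M)$. The average of $(\mathbf{Ux})^*\mathbf{Ux}'$ over $a\in\mathbb Z_M$ is thus $D(-1/g)\|Y\|_2^2$. Since $|D(-1/g)|\ge1/2$, each residue class modulo $g$ contains an $m$ with $|(\mathbf{Ux})^*\mathbf{Ux}'|\ge\|Y\|_2^2/2$.

Let $\mathbf E=\mathbf U^*\mathbf U-\mathbf I$. We have $\|Y\|_2^2=1+\mathbf x^*\mathbf{Ex}=1+\mathbf x'^*\mathbf{Ex}'$. For this $m$ it follows that
$$1\le2|\mathbf x^*\mathbf{Ex}'|+\min\{|\mathbf x^*\mathbf{Ex}|,|\mathbf x'^*\mathbf{Ex}'|\}.\tag{5}$$
Split each scene into $\lceil L/K\rceil$ disjoint $K$-sparse pieces. The norms of its pieces sum to at most $\lceil L/K\rceil^{1/2}$. Each form in (5) is therefore at most $\lceil L/K\rceil\delta_{2K}$, which proves (a).

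Bounding the entries of $\mathbf E$ by $\mu$ in (5) also gives
$$1\le3\mu\|v_m\|_1\|v_{m+1}\|_1.\tag{6}$$
This holds for all $m$, because these norms depend only on $m$ modulo $g$.

*(b)* By (4), the average of $\mathbf U(b+ga)^*\mathbf U(b'+ga)$ over $a$ is $D((b-b')/g)\,v_b^*v_{b'}$. Put $n=\lceil(g+L)/2\rceil$. The Welch bound in dimension $L$ gives $0\le b<b'<n$ with
$$|v_b^*v_{b'}|^2\ge\frac{n-L}{L(n-1)}\ge\frac\epsilon{2L}.$$
Since $(n-1)/g\le1-\epsilon/2$, we have $|D((b-b')/g)|\ge\epsilon/2$. This proves (b).

*(c)* Suppose that $\mu<1/L$. We have $\|v_m\|_1\le\sqrt L/\|\mathbf A(m)\|_2$ and $\|v_{m+1}\|_1\le\sqrt L$. Hence (6) gives $\|\mathbf A(m)\|_2\le3$.

The matrix $\mathbf A^*\mathbf A$ has trace $N$ and rank at most $M$. By Parseval's identity,
$$g\le\frac1N\|\mathbf A^*\mathbf A\|_F^2=\sum_{n,d}|F_n(d)|^2.$$
The terms with $d=0$ sum to $N^{-1}\sum_m\|\mathbf A(m)\|_2^4\le9$. To bound the others, let $r_n$ count the ordered pairs of tones with difference $n$ in $\mathbb Z_N$.

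If $r_n=1$, then $|F_n(gpn)|=1/L>\mu$, so (3) forces $M\mid n$. There are at most $g$ such $n$, and each contributes at most $g/L^2$. Their total is at most $1$.

If $r_n\ge2$, then $|F_n(d)|\le\min\{\mu,(r_n/L)|D(pn-d/g)|\}$ for $d\ne0$. Lemma 3 with $s=\mu L/r_n\le1/2$ gives
$$\sum_{d\ne0}|F_n(d)|^2\le(3g/\pi+2)\,\mu r_n/L.$$
Since $\sum_nr_n=L^2$, we obtain $g\le12+3g/\pi$. This is false for $g\ge300$. ∎

### Preparation for the constructions

From now until the end of the proof of Corollary 1, let $p\equiv1\pmod M$. Our tones will be distinct modulo $M$, so the columns have unit norm. Write (2) as $F_0(d)+X(m,d)$, where $X$ collects the terms with $i\ne i'$.

For real positions $t_r$, powers $\rho_r\ge0$ summing to one, and $0<|d|\le N/2$, define
$$S(d)=D(-d/g)\sum_r\rho_r\,e(-t_rd/N).$$
For the actual tones and powers, $S=F_0$. Since $|D(-d/g)|\le g/(2|d|)$, moving the positions to $t_r'$ changes $S(d)$ by at most
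$$\frac\pi M\sum_r\rho_r|t_r-t_r'|.\tag{7}$$
For integer positions we also have
$$S(d)=\frac1M\sum_r\rho_r\sum_{n=t_r}^{t_r+M-1}e(-nd/N).\tag{8}$$

### Proof of Theorem 2

Choose a prime $q\in(L,2L]$ and set
$$y_r=2qr+[r^2]_q,\qquad0\le r<L.\tag{9}$$
These integers increase from $0$ and are below $4L^2$. Their nonzero differences are distinct [9]. Indeed, $y_{r+u}-y_r=2qu+t$ with $|t|<q$ and $t\equiv2ur+u^2\pmod q$. The difference determines $u$ and $t$, and then $r$.

*(a)* Given integers $0=f_0<\dots<f_{L-1}<M$, use the tones $i_r=Mr+f_r$. The intervals in (8) are disjoint, and their union differs from $[0,LM)$ in at most $2f_{L-1}$ integers. Since $N\mid LM$,
$$|F_0(d)|\le2f_{L-1}/(LM).$$

Take $f_r=\sigma y_r$, where $\sigma$ is a positive integer with $8\sigma L^2\le M$. The nonzero differences of the $f_r$ are distinct multiples of $\sigma$ of magnitude at most $M/2-\sigma$. They are thus $\sigma$-separated modulo $M$. For any phases, Lemma 1(c) gives
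$$\mu\le\frac1L+\frac{1+2\log L}{\sigma L}+\frac{2\sigma y_{L-1}}{LM}.\tag{10}$$
If $L\le\frac1{16}\sqrt{M/\log N}$, the choice $\sigma=\lceil\sqrt{M\log N}/L\rceil$ is admissible and proves (a).

Otherwise $1/L<16\sqrt{\log N/M}$. We then use the $f_r$ and the signs from Lemma 4. That lemma bounds $X$, and $|F_0(d)|\le2/L$, so (a) follows again.

*(b)* Let $h=2+\lceil\log g/\log L\rceil$, so that $L^h-2\ge gL$. Lemma 2(c) supplies real numbers $t_0,\dots,t_{L-1}$ with
$$\Big|\frac1L\sum_re(t_rd/N)\Big|\le\frac h{\sqrt L}\qquad(0<|d|\le gL).$$
For $gL<|d|\le N/2$ we have $|D(d/g)|\le1/(2L)$. Thus, with equal powers, $|S(d)|\le h/\sqrt L$ throughout. A common translation of the $t_r$ preserves this bound.

We now move these positions onto the residues $f_r$ of Lemma 4. Let $x_r(v)$ be the fractional part of $t_r/M-v$, and put
$$\Delta_v(u)=L^{-1}\#\{r:x_r(v)<u\}-u.$$
Parseval's identity in $v$, followed by integration in $u$, gives
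$$\int_0^1\!\!\int_0^1\Delta_v(u)^2\,du\,dv=\sum_{n\ne0}\frac{|L^{-1}\sum_re(nt_r/M)|^2}{2\pi^2n^2}\le\frac{h^2}L.$$
Here we used the power sum bound for $|n|\le L$ and the trivial bound otherwise.

Fix $v$ with $\int_0^1|\Delta_v|\le h/\sqrt L$, translate the $t_r$ by $-Mv$, and relabel so that the $x_r$ increase. The $L^1$ distance between two distribution functions equals that between their inverses. Therefore
$$\frac1L\sum_r|x_r-r/L|\le\frac h{\sqrt L}+\frac1L.$$
Also $|f_r/M-r/L|\le1/L$. By (7), the tones $i_r=M\lfloor t_r/M\rfloor+f_r$ satisfy $|F_0(d)|\le Ch/\sqrt L$. Lemma 4 bounds $X$ and completes the proof. ∎

### Proof of Theorem 3

The logarithm in (10) comes from summing the tails of $D$ in absolute value. To obtain cancellation, we fade a tone out whenever its quadratic residue is about to wrap around. Three neighboring tones share the power, so that the band remains evenly covered.

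*The waveform.* Choose a prime $q\in(12R,24R]$ and put $J=\lfloor M/q\rfloor$. Then
$$M\ge3q^2,\qquad J\ge3q,\qquad4RJ\le M/3.$$
Fix two smooth real functions, independent of all parameters:

- $w$ is supported in $[0,2]$ and satisfies $\sum_{n\in\mathbb Z}w(x+n)^2=1$.
- $\vartheta$ has period one, equals $0$ when $|x|_1\le1/20$, and equals $\pi/2$ when $|x|_1\ge1/10$.

For $l=0,1,2$ define
$$s_l(r)=\big[r^2+4Rlr+\lfloor q/4\rfloor l^2\big]_q,\qquad a_l(r)=\sin\vartheta\Big(\frac{s_l(r)}q\Big)\prod_{k<l}\cos\vartheta\Big(\frac{s_k(r)}q\Big).$$
We have $s_0-2s_1+s_2\equiv2\lfloor q/4\rfloor\pmod q$, and this number is at distance more than $0.4q$ from $q\mathbb Z$. Hence $|s_l(r)/q|_1\ge1/10$ for some $l$. Consequently
$$\sum_la_l(r)^2=1-\prod_l\cos^2\vartheta(s_l(r)/q)=1.$$

For $0<r<2R$ and $l=0,1,2$, use the tone and amplitude
$$i=(M+J)r+lq+s_l(r),\qquad c_i=\frac{w(r/R)\,a_l(r)}{\sqrt R}\,e\Big(\frac{2r^3}q+\frac{J^2r^2}{2M}\Big).\tag{11}$$
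The tones are distinct modulo $M$, and $\|\mathbf c\|_2=1$.

*Step 1: the term $F_0$.* Move the three tones with index $r$ to $(M+J)r$. By (7), this changes $S$ by at most $3\pi q/M$. Lengthen each interval in (8) from $M$ to $M+J$ integers, at a cost of at most $J/M$.

The intervals with $0\le r<2R$ now tile $[0,2R(M+J))$. On the $r$th interval, $|n/(RM)-r/R|\le2/R$. Therefore
$$F_0(d)=\frac1{RM}\sum_{n\in\mathbb Z}w\Big(\frac n{RM}\Big)^2e(-nd/N)+O(1/R).$$
Since $N\mid RM$, the sum equals $\sum_{n=0}^{RM-1}e(-nd/N)=0$. Thus $|F_0(d)|\le C/R$.

*Step 2: grouping the cross terms.* Fix $m,d,l,l'$. For $|u|<2R$, let $X_u$ be the contribution to $X$ from the pairs $(r,l)$, $(r+u,l')$. We omit $u=0$ when $l=l'$. There are nine choices of $(l,l')$, so it suffices to show that $\sum_u|X_u|\le C/R$.

Write $s=s_l(r)$ and $s'=s_{l'}(r+u)$. By (2) and (11), up to a unimodular constant,
$$X_u=\frac1R\sum_{r=0}^{q-1}W_u(r)V_u(r)\,e(6ur^2/q)\,D(s'-s-x_u),\tag{12}$$
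where
$$W_u(r)=w\Big(\frac rR\Big)w\Big(\frac{r+u}R\Big)e(\xi_ur),\qquad V_u(r)=a_l(r)a_{l'}(r+u)\,e(\zeta s+\zeta's').$$
Here $\xi_u$ is real, $\zeta=m/N$ and $\zeta'=-(m+d)/N$. The number $x_u$ is $d/g-Ju-(l'-l)q$ reduced modulo $M$ to $[-M/2,M/2)$. The points $x_u$ are $J$-separated.

Let $b(y)=\sin\vartheta(y)$ on $[0,1]$, extended by zero. This function is smooth. Lemma 5 applies to $W_u$ as a function of $r/q$, to $b(s/q)e(\zeta s)$ and $b(s'/q)e(\zeta's')$, and to each cosine factor. All the resulting expansions have weight at most $C$, where the *weight* is the sum of the absolute values of the coefficients.

*Step 3: groups with $|x_u|\ge4q$.* For an integer $t$,
$$D(t-x)=\frac{e(-x)-1}{M\big(e((t-x)/M)-1\big)}.\tag{13}$$
The numerator does not depend on $t$. Since $|s'-s|<q$, we get $D(s'-s-x_u)=D(-x_u)+O(q/x_u^2)$. Hence
$$|X_u|\le\frac{Cq}{x_u^2}+\frac{|G_u|}{|x_u|},\qquad G_u=\frac1R\sum_{r=0}^{q-1}W_u(r)V_u(r)e(6ur^2/q).$$

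Expand $V_u$ by Lemma 5 as $\sum_\nu\alpha_\nu e(P_{\nu,u}(r)/q)$, where the $P_{\nu,u}$ are integer polynomials of degree at most two. The coefficients $\alpha_\nu$ do not depend on $u$. Neither does the coefficient $\lambda_\nu$ of $r^2$ in $P_{\nu,u}$, because the polynomials defining the $s_k$ are monic.

Expanding $W_u$ adds only linear terms. The bound for complete quadratic sums then gives
$$|G_u|\le C\sum_\nu|\alpha_\nu|\big(q^{-1/2}+\mathbf 1\{6u+\lambda_\nu\equiv0\bmod q\}\big).$$
For each $\nu$, at most one $u$ satisfies the congruence. Over the groups in this step, separation gives $\sum x_u^{-2}\le C/q^2$ and $\sum|x_u|^{-1}\le C(\log q)/q$. These groups therefore contribute at most
$$C\big(q^{-1}+q^{-3/2}\log q\big)\le C/R.$$

*Step 4: groups with $|x_u|<4q$.* There are at most three of these. Fix one, and let $t_0$ be an integer nearest to $x_u$. Modulo $q$, the difference $s'-s$ is an affine function of $r$ with slope $2u+4R(l'-l)$. This slope is nonzero and has magnitude below $12R<q$.

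For each integer $n$, the congruence $s'-s\equiv t_0+n\pmod q$ thus has a unique solution $r(n)\in[0,q)$. This solution is affine in $n$ modulo $q$. The congruence is an equality exactly when $0\le s+t_0+n<q$. Since $b$ vanishes outside $(0,1)$, the sum in (12) equals
$$\sum_{|n|\le5q}D(n+t_0-x_u)\,b\Big(\frac sq\Big)b\Big(\frac{s+t_0+n}q\Big)e\big((\zeta+\zeta')s+\zeta'(t_0+n)\big)Z(n).$$
Here $r=r(n)$, and $Z(n)$ is the product of $W_u(r)e(6ur^2/q)$ with the cosine factors of $V_u(r)$.

The term $n=0$ is $O(1)$. For $n\ne0$, formula (13) gives
$$D(n+t_0-x_u)=\frac{e(-x_u)-1}{j2\pi n}+O\big(n^{-2}+M^{-1}\big),$$
and these errors sum to $O(1)$. Replacing $b((s+t_0+n)/q)$ by $b((s+t_0)/q)$ changes each remaining term by $O(1/q)$, which also sums to $O(1)$.

Now apply Lemma 5 to $W_u$, to the cosine factors, and to $b(s/q)b((s+t_0)/q)e((\zeta+\zeta')s)$. What remains is a combination, of weight at most $C$, of sums
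$$\sum_{0<|n|\le5q}\frac{e(Q(n))}n$$
with real polynomials $Q$ of degree at most two. Lemma 2(e) bounds each by an absolute constant. Hence $|X_u|\le C/R$. Together with Steps 1 and 3, this proves $\mu\le C/R$.

*Step 5: the spectral norm.* The sequence $\chi(n)=e(n(n-M)/(2M))$ has period $M$ and satisfies $\chi(i+k)=\chi(i)\chi(k)e(ik/M)$. Put $\tilde c_i=c_i\overline{\chi(i)}$. For $\mathbf y\in\mathbb C^M$, put $\tilde y_k=y_k\overline{\chi(k)}$, extended by zero to $\mathbb Z_N$. Then
$$(\mathbf A^T\mathbf y)_m=\frac1{\sqrt M}\sum_{n\in\mathbb Z_N}\chi(n)(\tilde c*\tilde y)(n)\,e(-nm/N).$$
By Parseval's identity,
$$\|\mathbf A\|_{op}\le\sqrt g\,\max_{d\in\mathbb Z_N}\Big|\sum_i\tilde c_i\,e(id/N)\Big|.$$

Fix $l$, and write $\tilde s=lq+s_l(r)$ and $\varepsilon=M/q-J\in[0,1)$. Apart from terms affine in $r$ and $\tilde s$, the phase in $\tilde c_ie(id/N)$ is
$$\frac{2r^3-r\tilde s}q+\frac{\varepsilon r\tilde s-\tilde s^2/2}M.$$
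The first numerator is congruent modulo $q$ to a monic cubic in $r$. The second term has bounded derivatives in $(r/q,s_l(r)/q)\in[0,1]^2$, because $q^2\le M$.

Apply the two-variable form of Lemma 5 to the factors depending on these two variables, and expand the cosine factors as before. The sum over $i$ becomes a combination, of weight at most $C$, of sums $R^{-1/2}\sum_{r\bmod q}e(P(r)/q)$ with $P$ a monic cubic. By Lemma 2(d), each is at most $2\sqrt{q/R}\le C$. ∎

### Proof of Corollary 1

Suppose that $L$ tones give $\mu\le\eta$. If $L\le g/2$, Theorem 1(b) gives $L\ge\eta^{-2}/64$. Otherwise Theorem 1(a) gives $5L\ge g+\eta^{-1}$. This proves the lower bounds in (a) and (b).

For the upper bound in (a), suppose first that $g+\eta^{-1}\le\eta^{-2}$. Apply Theorem 2(a) to the least multiple of $g$ that is at least $2/\eta$. Otherwise apply Theorem 2(b) to a prime between $C'\eta^{-2}$ and $2C'\eta^{-2}$, with $C'$ large in terms of $\kappa$. In both cases, a large $C_\kappa$ ensures that $L\le M/4$ and $\mu\le\eta$.

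For (b), let $C_1$ be the constant in Theorem 3, and take $R$ to be the least multiple of $g$ that is at least $C_1/\eta$. Then $R\le\max\{g,2C_1/\eta\}$, which is at most $\sqrt M/42$ when $\eta\ge84C_1/\sqrt M$.

For (c), take $R$ to be the largest multiple of $g$ not exceeding $N_c/6$. Then $R\ge N_c/12$, and Theorem 3 gives $\delta_K\le K\mu\le CK/N_c$. The lower bound is Theorem 1(a) with $\lfloor K/2\rfloor$ in place of $K$. ∎

### Proof of Proposition 1

Let $\gamma_i$ be the selection indicators, $n=\sum_i\gamma_i$ and $Y=\sum_i\gamma_i\cos(2\pi i/N)$. By (3) applied to $F_0(1)$, we have $|Y|\le2n\mu$. The event in question thus implies $n>2N_c$ or $|Y|\le4\epsilon\sqrt{N_c}$.

The first event has probability at most $1/N_c$ by Chebyshev's inequality. The variable $Y$ has mean zero and variance at least $N_c/4$. The absolute third moments of its centered summands total at most $N_c$. The Berry–Esseen theorem bounds the probability of the second event by $C(\epsilon+N_c^{-1/2})$. ∎

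## VI. Conclusion

For integer undersampling factors, and in the ranges of Corollary 1, we have determined the order of the number of tones needed for a prescribed coherence or restricted isometry constant. When $N/M\le\sqrt M/42$, one explicit waveform removes the logarithms from both the coherence and spectral norm estimates of [1], using the smallest possible order of tones.

For $N/M$ much larger than $\sqrt M$, our constructions stop at coherence of order $\sqrt{\log N/M}$. The number of tones needed there to reach the order of the Welch bound remains open. We have also not treated noninteger undersampling factors or targets off the grid.

## Appendix: Some Useful Lemmas

**Lemma 1.**

(a) $D$ has period $M$, vanishes at integers not divisible by $M$, and satisfies $\sum_{d\in\mathbb Z_N}|D(d/g)|^2=g$.

(b) We have $|D(x)|^2=\sum_{n\in\mathbb Z}\operatorname{sinc}^2(x+nM)$ and $|D(x)|\le\min\{1,1/(2|x|_M)\}$. For $|x|\le1$, also $|D(x)|\ge1-|x|$.

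(c) If $n$ points are $h$-separated modulo $M$, the sum of $|D|$ over all of them except one nearest to $0$ is at most $(1+\log n)/h$.

*Proof.* Part (a) follows from orthogonality. For (b), use $|D(x)|=|\sin\pi x|/|M\sin(\pi x/M)|$, the partial fraction expansion of $\csc^2$, and $\sin\pi x\ge\pi x(1-x)$ on $[0,1]$. For (c), the $(k+1)$st nearest point is at distance at least $kh/2$ from $0$. ∎

**Lemma 2 (known results).**

(a) Among $n>L$ unit vectors in $\mathbb C^L$, some pair has squared inner product of modulus at least $(n-L)/(L(n-1))$ [4].

(b) Let $\boldsymbol\xi$ have independent uniform signs, and let $\mathbf B$ be a complex matrix with zero diagonal. With probability at least $1-4\exp(-t)$,
$$|\boldsymbol\xi^T\mathbf B\boldsymbol\xi|\le C\big(\sqrt t\,\|\mathbf B\|_F+t\|\mathbf B\|_{op}\big).$$
This is the Hanson–Wright inequality [18], applied to the real and imaginary parts.

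(c) For a prime $L$ and an integer $h\ge2$, there are unimodular $z_1,\dots,z_L$ with $|\sum_rz_r^d|\le(h-1)\sqrt L$ for $1\le d\le L^h-2$ [14, Lemma 1].

(d) If $q>3$ is prime and $P$ has degree $k\in\{2,3\}$ modulo $q$, then $|\sum_{r\bmod q}e(P(r)/q)|\le(k-1)\sqrt q$ [19].

(e) There is an absolute constant $C$ such that $|\sum_{0<|n|\le H}e(Q(n))/n|\le C$ for every $H$ and every real polynomial $Q$ of degree at most two [17].

**Lemma 3.** For $0<s\le1/2$,
$$\sum_{d\in\mathbb Z_N}\min\{s^2,|D(d/g)|^2\}\le(3g/\pi+2)s.$$

*Proof.* Let $\psi=\min\{s^2,\operatorname{sinc}^2\}$, and let $V$ be its total variation. By Lemma 1(b) and subadditivity of $\min\{s^2,\cdot\}$, the sum is at most
$$\sum_{d\in\mathbb Z}\psi(d/g)\le g\int\psi+V/2.$$
Each lobe of $\operatorname{sinc}^2$ is unimodal, so
$$V/2\le s^2+2\sum_{n\ge1}\min\{s^2,(\pi n)^{-2}\}\le s^2+4s/\pi\le2s.$$

It remains to show that $\int\psi\le3s/\pi$. Put $I(a)=\int_{|t|>a}\operatorname{sinc}^2t\,dt$, so that $\int\psi\le2as^2+I(a)$. For a positive integer $a$, integration by parts gives
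$$I(a)=\frac1{\pi^2a}-\frac1{\pi^3}\int_a^\infty\frac{\sin2\pi t}{t^3}\,dt\le\frac1{\pi^2a}.$$

If $s\le1/\pi$, take $a=\lfloor1/(\pi s)\rfloor$. Then $y=\pi sa\in[1/2,1]$, and $\int\psi\le(s/\pi)(2y+1/y)\le3s/\pi$.

If $1/\pi\le s\le1/2$, take $a=2/3$. The inequality $\sin\pi t\le4t(1-t)$ on $[0,1]$ gives
$$I(2/3)\le I(1)+\frac{32}{81\pi^2}\le\frac{113}{81\pi^2}.$$
Finally, $\frac43s^2+\frac{113}{81\pi^2}\le3s/\pi$ holds at $s=1/\pi$ and at $s=1/2$. By convexity it holds between them. ∎

**Lemma 4.** Assume the hypotheses of Theorem 2. With $q$ and $y_r$ as in (9), put $\sigma=M/(2qL)$ and $f_r=\lfloor\sigma y_r\rfloor$. Then $0=f_0<\dots<f_{L-1}<M$. For any tones $i_r\equiv f_r\pmod M$, there are amplitudes $\pm L^{-1/2}$ such that
$$\max_{m,d}|X(m,d)|\le C\Big(\frac1L+\sqrt{\frac{\log N}M}\Big).$$

*Proof.* The cyclic gaps between the $\sigma y_r$ exceed $M/(2L)\ge2$. Hence the $f_r$ increase and are $M/(4L)$-separated modulo $M$. Put
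$$\Lambda=\log N,\qquad\lambda=L^2/M,\qquad\theta=\sqrt{\lambda/\Lambda}.$$
For fixed $m,d$ and signs $\boldsymbol\xi$, we have $LX=\boldsymbol\xi^T\mathbf B\boldsymbol\xi$. Here $\mathbf B$ has zero diagonal, and $|B_{rr'}|=|D(f_{r'}-f_r-d/g)|$ for $r\ne r'$.

For $0<y\le1$ we claim that
$$\#\{(r,r'):|B_{rr'}|>y\}\le C(1+\lambda/y).\tag{14}$$
This is trivial if $y<1/M$. Otherwise Lemma 1(b) confines $\sigma(y_{r'}-y_r)$ to at most three intervals of length $1/y+2$. These numbers are $\sigma$-separated, and $1/\sigma\le4\lambda$, which proves (14).

Write $\mathbf B=\mathbf B'+\mathbf B''$, where $\mathbf B'$ contains the entries of modulus greater than $\theta$. It vanishes if $\theta\ge1$. By (14), for all signs,
$$|\boldsymbol\xi^T\mathbf B'\boldsymbol\xi|\le C(1+\sqrt{\lambda\Lambda}).$$
Also,
$$\|\mathbf B''\|_F^2\le C\int_0^{\min\{\theta,1\}}(y+\lambda)\,dy\le C\lambda.$$
By Lemma 1(c), every absolute row and column sum of $\mathbf B''$ is at most $\theta+8L\Lambda/M$. Since $M\ge\Lambda^3$, it follows that $\|\mathbf B''\|_{op}\le9\theta$.

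Lemma 2(b) with $t=4\Lambda$ now gives $|\boldsymbol\xi^T\mathbf B''\boldsymbol\xi|\le C\sqrt{\lambda\Lambda}$, except with probability $4N^{-4}$. A union bound over the $N^2$ pairs $(m,d)$ and division by $L$ finish the proof. ∎

**Lemma 5.** Let $\Psi$ be smooth on $\mathbb R^k$ and supported in $[0,1]^k$, where $k\le2$. For every $\omega\in\mathbb R^k$,
$$\Psi(y)e(\omega\cdot y)=\sum_{n\in\mathbb Z^k}\alpha_ne(n\cdot y)\quad\text{on }[0,1)^k,\qquad\sum_n|\alpha_n|\le C\|\Psi\|_{C^{2k}}.$$
The same holds for smooth $\Psi$ of period one when $\omega=0$. In particular, for $k=1$ and an integer polynomial $P$, substituting $y=[P(r)]_q/q$ gives an expansion in the functions $e(nP(r)/q)$ with the same weight.

*Proof.* Integrate by parts twice in each variable for which $|n_i-\omega_i|>1$. There are no boundary terms, so
$$|\alpha_n|\le C\|\Psi\|_{C^{2k}}\prod_i(1+|n_i-\omega_i|)^{-2}.$$
The sum of these products over $n$ is bounded uniformly in $\omega$. ∎
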